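# A Queueing Proof of the Complexity Bounds for Universal Gradient Methods in the Stable Dynamics Model and Beckmann Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the theorem of Kubentayeva and Gasnikov (2021) on the complexity of the universal gradient method in the stable dynamics model. A step of the method is a queue update, and its line-search test bounds the duality gap by the decrease of half the squared norm of the queue. Summing these bounds leaves a negative term, which pays for making the flows admissible. The proof needs no general convergence theorem, no convergence rate for the capacity violation, and no strong duality. It extends to the Beckmann model and to the universal method of similar triangles.

## 1 Introduction

Traffic equilibria in road networks are commonly described by one of two models. In the Beckmann model (Beckmann et al., 1956), the travel time on a link $e$ grows with its flow, typically by the BPR law
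$$\tau_e(f_e)=\bar t_e\Bigl(1+\rho\,(f_e/\bar f_e)^{1/\mu}\Bigr),\tag{1}$$
with positive free flow time $\bar t_e$, capacity $\bar f_e$ and parameters $\rho,\mu$. In the stable dynamics model (Nesterov and de Palma, 2003), the flow cannot exceed $\bar f_e$, and any time above $\bar t_e$ is a delay in a queue.

Kubentayeva and Gasnikov (2021), cited below as KG, solved the dual problems of both models by the universal gradient method (UGM) of Nesterov (2015) and the universal method of similar triangles (UMST) of Gasnikov and Nesterov (2018). Their main result, Theorem 3.2 in the arXiv version, concerns UGM for the stable dynamics model. It says that $O(1/\varepsilon^2)$ iterations reduce both the dual residual and a computable duality gap to $\varepsilon$. Their Theorems 3.4, 3.6 and 3.7 treat the other three pairs of method and model.

The proof in KG has four stages. It invokes Nesterov's convergence theorem, and then minimizes the resulting regularized model of the objective. Next it solves a quadratic inequality to obtain a rate for the capacity violation. Finally, it uses strong duality to split the gap into three terms and bounds each of them. Kubentayeva et al. (2023) follow the first three stages for UMST in a combined model. The general primal-dual analyses of Yurtsever et al. (2015) and Prakhya et al. (2026) also establish a separate rate for infeasibility.

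We start instead from the known interpretation of dual variables as queues. That the last multiplier bounds the average constraint violation is used by Nedić and Ozdaglar (2009) and Neely (2014). The argument closest to ours is that of Yu and Neely (2015), for strongly convex programs and a constant step. Our identity for the squared norm of the queue is their Lemma 3, and our bound on the violation is their Lemma 5. They go on to bound the queue through a quadratic inequality, whereas here the queue is never bounded. An inequality similar to (9) below occurs inside the proof in KG, as a consequence of Nesterov's theorem. Our lower bound on the steps is the usual backtracking argument of Nesterov (2015).

The **main contributions** are as follows.

- We obtain the basic gap estimate directly, by subtracting the queue update from the line-search test. This replaces the first two stages of the earlier proof.
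- We bound the cost of making flows admissible linearly in the queue and absorb it by completing a square. This replaces the last two stages.
- We recover all four theorems of KG on universal methods in one form: $2(KM/\varepsilon)^2$ iterations, with an explicit $K$ in each case.

Section 2 fixes the notation, Section 3 states the methods and results, and Section 4 concludes. The Appendix contains the proofs. Its first two proofs, together with the elementary bounds (4) and (5), establish the main theorem.

## 2 Problem statement

Consider a directed graph with link set $E$. Each origin-destination pair $w$ has a demand $d_w$, to be distributed over its simple paths. Put $d=\sum_w d_w$. The link flows produced by such distributions form a polytope $F\subset\mathbb R_+^{E}$. A flow $f\in F$ is *admissible* if $f\le\bar f$. Norms are Euclidean, and vector inequalities and $(\cdot)_+$ are coordinatewise.

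Let $T_w(t)$ be the length of a shortest path for $w$ under link times $t$. In both models the dual problem is
$$Q(t)=\Phi(t)+h(t)\longrightarrow\min_{t\ge\bar t},\qquad \Phi(t)=-\sum_w d_wT_w(t)=-\min_{f\in F}\langle f,t\rangle,\tag{2}$$
where $\Phi$ and $h$ are convex. We write $f^*$ and $t^*$ for primal and dual solutions, and set $R=\|t^*-\bar t\|$.

**Beckmann model.** The primal problem is to minimize $\Psi(f)=\sum_e\int_0^{f_e}\tau_e(s)\,ds$ over $F$. Here
$$h(t)=\max_{c\ge0}\{\langle c,t\rangle-\Psi(c)\},\tag{3}$$
and for $t\ge\bar t$ the maximum is attained at $c=\tau^{-1}(t)=\nabla h(t)$.

**Stable dynamics model.** The primal problem is to minimize $\Psi(f)=\langle\bar t,f\rangle$ over admissible flows. Here $h(t)=\langle\bar f,t-\bar t\rangle$.

## 3 Numerical methods

### 3.1 Subgradient

Let $f(y)$ be any minimizer of $\langle f,y\rangle$ over $F$, that is, a shortest-path flow. The subgradient used by the methods is $\nabla\Phi(y)=-f(y)$, so the linearization of $\Phi$ at $y$ is $t\mapsto-\langle f(y),t\rangle$.

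As in KG, let $M$ satisfy $\|f(y)-f(t)\|\le M$ for all $y,t\ge\bar t$. One can take $M=\sqrt{2H}\,d$, where $H$ is the largest number of links in a simple path. (This is the meaning of the "diameter" in KG; see Lemma 3.1 of Kubentayeva et al., 2023.) Indeed, flows in $F$ are nonnegative and have norm at most $\sqrt H\,d$.

Since $\langle f(y)-f(t),y\rangle\le0$, we have
$$\Phi(t)+\langle f(y),t\rangle=\langle f(y)-f(t),t\rangle\le\langle f(y)-f(t),t-y\rangle\le M\|t-y\|.\tag{4}$$

### 3.2 Reconstruction of admissible flows

For the stable dynamics model, KG fix a flow $g\in F$ with $\xi=1-\max_e g_e/\bar f_e>0$. They replace $f\in F$ by
$$\pi(f)=\frac{\xi f+\eta g}{\xi+\eta},\qquad \eta=\Bigl(\max_e f_e/\bar f_e-1\Bigr)_+.$$
This flow is admissible, because $f\le(1+\eta)\bar f$ and $g\le(1-\xi)\bar f$. In particular, $\Psi(\pi(f))\ge\Psi(f^*)$. Applying the linear function $\Psi$ to the identity $\xi(\pi(f)-f)=\eta(g-\pi(f))$ therefore gives
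$$\Psi(\pi(f))-\Psi(f)\le\frac{\eta}{\xi}\langle g-f^*,\bar t\rangle\le C\,\|(f-\bar f)_+\|,\qquad C=\frac{\langle g-f^*,\bar t\rangle}{\xi\min_e\bar f_e}.\tag{5}$$

### 3.3 Universal gradient method

The following is the method of KG, with the linearization written as in Section 3.1.

> **Algorithm 1 (UGM).** Given $L_0>0$ and $\varepsilon>0$, set $t^0=\bar t$. For $k=1,2,\dots$:
>
> 1. Set $L_k=L_{k-1}/2$ and $f^k=f(t^{k-1})$.
> 2. Set $t^k=\arg\min_{t\ge\bar t}\bigl\{h(t)-\langle f^k,t\rangle+\frac{L_k}{2}\|t-t^{k-1}\|^2\bigr\}$.
> 3. Accept $t^k$ if $\Phi(t^k)+\langle f^k,t^k\rangle\le\frac{L_k}{2}\|t^k-t^{k-1}\|^2+\frac\varepsilon2$. Otherwise double $L_k$ and return to step 2.

With the weights $\alpha_k=1/L_k$, the output after $N\ge1$ iterations is
$$\hat f^N=\frac1{A_N}\sum_{k=1}^N\alpha_kf^k,\qquad \hat t^N=\frac1{A_N}\sum_{k=1}^N\alpha_kt^k,\qquad A_N=\sum_{k=1}^N\alpha_k.\tag{6}$$
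We call $q^k=t^k-\bar t$ the *queue*. It is nonnegative, and $q^0=0$.

**Lemma 3.1.** *Let $L_0\le4M^2/\varepsilon$. In the stable dynamics model, UGM satisfies*
$$A_N\ge\frac{\varepsilon N}{2M^2},\tag{7}$$
$$\hat f^N-\bar f\le\frac{q^N}{A_N},\tag{8}$$
$$Q(\hat t^N)+\Psi(\hat f^N)\le\frac\varepsilon2-\frac{\|q^N\|^2}{2A_N}.\tag{9}$$

**Theorem 3.2 (main theorem).** *Let $L_0\le4M^2/\varepsilon$. In the stable dynamics model, UGM satisfies*
$$Q(\hat t^N)-Q(t^*)\le\varepsilon\qquad\text{for all }N\ge N_Q=2\Bigl(\frac{RM}{\varepsilon}\Bigr)^2,$$
*and it meets the stopping criterion*
$$Q(\hat t^N)+\Psi(\pi(\hat f^N))\le\varepsilon\qquad\text{for all }N\ge N_{stop}=2\Bigl(\frac{CM}{\varepsilon}\Bigr)^2.$$

KG assume $L_0\le M^2/\varepsilon$. They obtain the same $N_Q$, and
$$N_{stop}=O\Bigl(\bigl(RM/\varepsilon\bigr)^2\max\bigl\{1,(C/R)^2\bigr\}\Bigr).$$
So Theorem 3.2 contains their statement and supplies its constant. The order is unchanged, since the standard Slater bound on multipliers gives $R\le C$. We do not use this last fact.

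In the Beckmann model the fixed capacity is replaced by a variable one, which has a cost. For $c\ge0$ this cost is the convex function $\psi(c)=\Psi(c)-\langle\bar t,c\rangle$.

**Lemma 3.3.** *Let $L_0\le4M^2/\varepsilon$. In the Beckmann model, UGM satisfies (7), the vector $\hat c^N=\hat f^N-q^N/A_N$ is nonnegative, and*
$$Q(\hat t^N)+\langle\bar t,\hat f^N\rangle+\psi(\hat c^N)\le\frac\varepsilon2-\frac{\|q^N\|^2}{2A_N}.\tag{10}$$

**Theorem 3.4.** *Let $L_0\le4M^2/\varepsilon$. In the Beckmann model, UGM satisfies $Q(\hat t^N)-Q(t^*)\le\varepsilon$ for all $N\ge2(RM/\varepsilon)^2$. It meets the stopping criterion $Q(\hat t^N)+\Psi(\hat f^N)\le\varepsilon$ for all $N\ge2(\tilde RM/\varepsilon)^2$, where*
$$\tilde R^2=\rho^2\sum_e\bar t_e^{\,2}\,(d/\bar f_e)^{2/\mu}.$$

### 3.4 Universal method of similar triangles

> **Algorithm 2 (UMST).** Given $L_0>0$ and $\varepsilon>0$, set $u^0=t^0=\bar t$ and $A_0=0$. For $k=1,2,\dots$:
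>
> 1. Set $L_k=L_{k-1}/2$.
> 2. Set $\alpha_k=\frac1{2L_k}+\sqrt{\frac1{4L_k^2}+\frac{A_{k-1}}{L_k}}$ and $A_k=A_{k-1}+\alpha_k$, so that $L_k\alpha_k^2=A_k$.
> 3. Set $y^k=(\alpha_ku^{k-1}+A_{k-1}t^{k-1})/A_k$ and $f^k=f(y^k)$.
> 4. Set $u^k=\arg\min_{t\ge\bar t}\bigl\{\frac12\|t-\bar t\|^2+\sum_{i=1}^k\alpha_i[h(t)-\langle f^i,t\rangle]\bigr\}$.
> 5. Set $t^k=(\alpha_ku^k+A_{k-1}t^{k-1})/A_k$.
> 6. Accept if $\Phi(t^k)+\langle f^k,t^k\rangle\le\frac{L_k}2\|t^k-y^k\|^2+\frac{\alpha_k\varepsilon}{2A_k}$. Otherwise double $L_k$ and return to step 2.

The output is $\hat t^N=t^N$, with $\hat f^N$ as in (6). The queue is now $q^k=u^k-\bar t$.

**Lemma 3.5.** *With this notation, Lemmas 3.1 and 3.3 hold for UMST.*

**Theorem 3.6.** *Theorems 3.2 and 3.4 hold for UMST with the same constants.*

This contains Theorems 3.6 and 3.7 of KG, whose explicit bounds have the factor $4$ in place of $2$.

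## 4 Conclusion

The complexity bounds for both universal methods follow from one telescoping sum, with the squared norm of the queue as the potential. In the stable dynamics model, a long final queue may make the flows expensive to repair. That expense is linear in the queue, while the gain in (9) is quadratic, so the size of the queue never has to be estimated.

KG also state a bound for the method of weighted dual averages, as an application of its known convergence theorem. That method is not considered here.

## 5 Appendix

Throughout, $\Delta^k=q^k-q^{k-1}$.

### 5.1 Proofs for UGM

**Proof of Lemma 3.1.** Multiplied by $\alpha_k$, the acceptance test reads
$$\alpha_k\bigl[\Phi(t^k)+\langle f^k,t^k\rangle\bigr]\le\tfrac12\|\Delta^k\|^2+\tfrac12\alpha_k\varepsilon.\tag{11}$$
By (4), the left side is at most $\alpha_kM\|\Delta^k\|\le\frac12\|\Delta^k\|^2+\frac12\alpha_k^2M^2$. So a trial weight is halved only if it exceeds $\varepsilon/M^2$, and every line search ends. The very first trial weight is $2/L_0\ge\varepsilon/(2M^2)$. Hence no weight ever falls below $\varepsilon/(2M^2)$, which proves (7).

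Since $h(t)=\langle\bar f,t-\bar t\rangle$, step 2 is the queue update $q^k=\bigl(q^{k-1}+\alpha_k(f^k-\bar f)\bigr)_+$. Thus
$$\alpha_k(f^k-\bar f)\le\Delta^k,\quad\text{with equality on every link where }q^k_e\ne0.$$
Summing over $k$ gives (8). It also follows that $\alpha_k\langle f^k-\bar f,q^k\rangle=\langle\Delta^k,q^k\rangle$. Subtract this equality from (11) and use $t^k=\bar t+q^k$:
$$\alpha_k\Bigl[Q(t^k)+\Psi(f^k)-\frac\varepsilon2\Bigr]\le\tfrac12\|\Delta^k\|^2-\langle\Delta^k,q^k\rangle=\tfrac12\|q^{k-1}\|^2-\tfrac12\|q^k\|^2.\tag{12}$$
Sum over $k$ and divide by $A_N$. As $Q$ is convex and $\Psi$ is linear, we get (9). ∎

**Proof of Theorem 3.2.** Put $z=\|q^N\|/A_N$. For every $K\ge0$, (9) and (7) give
$$Q(\hat t^N)+\Psi(\hat f^N)+Kz\le\frac\varepsilon2+Kz-\frac{A_Nz^2}2\le\frac\varepsilon2+\frac{K^2}{2A_N}\le\varepsilon\quad\text{if }N\ge2\Bigl(\frac{KM}\varepsilon\Bigr)^2.\tag{13}$$
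By (8), $\|(\hat f^N-\bar f)_+\|\le z$. Since $\hat f^N\in F$ and $t^*\ge\bar t$, formulas (2) and (5) give, respectively,
$$-Q(t^*)\le\Psi(\hat f^N)+\langle t^*-\bar t,\hat f^N-\bar f\rangle\le\Psi(\hat f^N)+Rz,$$
$$\Psi(\pi(\hat f^N))\le\Psi(\hat f^N)+Cz.$$
The two claims are now (13) with $K=R$ and $K=C$. ∎

**Proof of Lemma 3.3.** The proof of (7) did not involve $h$, so it still applies. Put $c^k=\tau^{-1}(t^k)\ge0$. The objective in step 2 is convex and separable. Its partial derivatives at $\bar t$ are nonpositive, because $\nabla h(\bar t)=0$. Its gradient therefore vanishes at the minimizer, which means
$$\alpha_k(f^k-c^k)=\Delta^k.$$
Summing shows that $\hat c^N=A_N^{-1}\sum_k\alpha_kc^k\ge0$.

By the equality case of (3), $\langle c^k,q^k\rangle=h(t^k)+\psi(c^k)$. So subtracting $\alpha_k\langle f^k-c^k,q^k\rangle=\langle\Delta^k,q^k\rangle$ from (11) gives (12) with $\langle\bar t,f^k\rangle+\psi(c^k)$ in place of $\Psi(f^k)$. Summation and the convexity of $Q$ and $\psi$ give (10). ∎

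**Proof of Theorem 3.4.** Let $t\ge\bar t$, $K=\|t-\bar t\|$ and $z=\|q^N\|/A_N$. By (3), $h(t)\ge\langle\hat c^N,t-\bar t\rangle-\psi(\hat c^N)$. Since $\|\hat f^N-\hat c^N\|=z$, it follows that
$$\langle t,\hat f^N\rangle-h(t)\le\langle\bar t,\hat f^N\rangle+\psi(\hat c^N)+Kz.$$
Combine this with (10) and complete the square as in (13):
$$Q(\hat t^N)+\bigl[\langle t,\hat f^N\rangle-h(t)\bigr]\le\varepsilon\quad\text{if }N\ge2(KM/\varepsilon)^2.$$
For $t=t^*$, the bracket is at least $-Q(t^*)$ and $K=R$. For $t=\tau(\hat f^N)$, the bracket equals $\Psi(\hat f^N)$, and $K\le\tilde R$ by (1), because $0\le\hat f^N_e\le d$. ∎

### 5.2 Proofs for UMST

**Proof of Lemma 3.5.** We have $A_k(t^k-y^k)=\alpha_k\Delta^k$ and $L_k\alpha_k^2=A_k$. Multiplied by $A_k$, the acceptance test therefore reads
$$A_k\bigl[\Phi(t^k)+\langle f^k,t^k\rangle\bigr]\le\tfrac12\|\Delta^k\|^2+\tfrac12\alpha_k\varepsilon.\tag{14}$$
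By (4), the left side is again at most $\alpha_kM\|\Delta^k\|$, so only weights above $\varepsilon/M^2$ can be rejected. By the formula in step 2, doubling $L_k$ reduces $\alpha_k$ by a factor of at most two, and repeated doubling sends it to zero. The same formula shows that the first trial weight is $2/L_0$ for $k=1$, and at least $\alpha_{k-1}$ for $k>1$. Hence every line search ends with $\alpha_k\ge\varepsilon/(2M^2)$, which proves (7).

Next comes the usual similar-triangles step (Gasnikov and Nesterov, 2018). The function $h-\langle f^k,\cdot\rangle$ is convex and, by (2), at most $Q$. So step 5 gives
$$A_k\bigl[h(t^k)-\langle f^k,t^k\rangle\bigr]\le A_{k-1}Q(t^{k-1})+\alpha_k\bigl[h(u^k)-\langle f^k,u^k\rangle\bigr].$$
Add this to (14) and write $D_k=\alpha_k[\langle f^k,q^k\rangle-h(u^k)]$:
$$A_kQ(t^k)-A_{k-1}Q(t^{k-1})+\alpha_k\Bigl[\langle\bar t,f^k\rangle-\frac\varepsilon2\Bigr]\le\tfrac12\|\Delta^k\|^2-D_k.\tag{15}$$

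*Stable dynamics model.* Step 4 gives $q^k=(s^k)_+$, where $s^k=\sum_{i=1}^k\alpha_i(f^i-\bar f)$. This implies (8). Since $\langle s^k,q^k\rangle=\|q^k\|^2$ and $s^{k-1}\le q^{k-1}$,
$$D_k=\langle s^k-s^{k-1},q^k\rangle\ge\langle\Delta^k,q^k\rangle.$$
The right side of (15) is thus at most that of (12), and summation gives (9).

*Beckmann model.* Put $c^k=\tau^{-1}(u^k)\ge0$. As in the proof of Lemma 3.3, the gradient in step 4 vanishes at the minimizer, so $A_kc^k=\sum_{i=1}^k\alpha_if^i-q^k$. In particular, $\hat c^N=c^N\ge0$ and $A_kc^k-A_{k-1}c^{k-1}=\alpha_kf^k-\Delta^k$. By (3),
$$h(u^k)=\langle c^k,q^k\rangle-\psi(c^k),\qquad h(u^k)\ge\langle c^{k-1},q^k\rangle-\psi(c^{k-1}).$$
Using these in $\alpha_kh(u^k)=A_kh(u^k)-A_{k-1}h(u^k)$, we obtain
$$D_k\ge\langle\Delta^k,q^k\rangle+A_k\psi(c^k)-A_{k-1}\psi(c^{k-1}).$$
Substituting into (15) and summing gives (10). ∎

**Proof of Theorem 3.6.** The proofs of Theorems 3.2 and 3.4 use the method only through the inclusion $\hat f^N\in F$ and the conclusions of Lemmas 3.1 and 3.3. By (6) and Lemma 3.5, all of these hold for UMST. ∎
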